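\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ee}{\mathbf e}
\newcommand{\X}{\mathcal X}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rn}[1]{|\!|\!|#1|\!|\!|_\alpha}
\renewcommand{\hat}{\widehat}

\title{Minimax Regression on Path Spaces\\ with Windowed Signature Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
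We study nonparametric regression on a ball of $\alpha$-H\"older rough paths in $\R^d$. The regression function is a $\beta$-smooth function of the solution of an unknown rough differential equation with $\gamma$-smooth vector fields. Bayer, Gogolashvili and Pelizzari analysed local signature regression for $\beta\le1$. For solution maps they obtained the rate $(\log M)^{-\zeta}$ from $M$ samples, with $\zeta<1/6$, assuming H\"older continuity in the signature metric. We remove this assumption, allow every $\beta>0$, and find the optimal exponents. Let $s=\min\{\beta,\gamma+1-1/\alpha\}$ and $\kappa=\alpha(\gamma+1)-1/2$. An explicit estimator built from signatures on time windows has $L^2$ error $(\log M)^{-s\kappa+o(1)}$, uniformly over all input laws and all state dimensions. If $d>1/\alpha$, no estimator has a larger exponent. For the solution maps considered by those authors, $s\kappa$ lies between $5/6$ and $3$. In a fixed state dimension $e$, the minimax rate is the polynomial $M^{-s/(2s+e)}$. We also show that Nadaraya--Watson estimators cannot exceed the exponent $\kappa$, whatever the metric, and we improve the pointwise rate for Brownian inputs.
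\end{abstract}

\tableofcontents

\section{Introduction}

In many regression problems the input is a whole trajectory, and the response comes from a system that this trajectory drives. The value of a trading strategy and the output of a recurrent network are examples. A common model is
\begin{equation}\label{eq:model}
dZ_t=\sum_{i=1}^d\sigma_i(Z_t)\,d\x^i_t,\qquad Z_0=0,\qquad F(\x)=f(Z_1).
\end{equation}
One observes inputs $\x$ and noisy values of $F(\x)$. The state $Z$ is hidden, and $\sigma$ and $f$ are unknown. The signature of $\x$, the sequence of its iterated integrals, is a natural feature for this model, because its first few levels describe the flow of \eqref{eq:model} over short times \citep{lyons,FV}.

The work closest to ours is \citet{BGP}, who use signature distances in the functional Nadaraya--Watson estimator \citep{FerratyVieu}. Their main theorem bounds the pointwise error by a multiple of $h^\beta+(M\phi_\x(h))^{-1/2}$, where $\phi_\x(h)$ is the probability of a ball of radius $h$. It requires that $F$ be H\"older of order $\beta\le1$ in the semi-metric used by the estimator. For solution maps with $C^3_b$ vector fields and Brownian inputs they deduce the rate $(\log M)^{-\beta(1/2-\alpha)}$, where $\alpha\in(1/3,1/2)$. H\"older continuity of the solution map in the signature metric is a hypothesis of that result. They name higher smoothness and adaptive tuning as open directions.

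Faster rates are known for linear functionals of the signature with square-summable coefficients \citep{BK,Xodarev}. \citet{Horvath} give optimal truncation rates for integrals of smooth functions along a diffusion. \citet{BG} prove generalization bounds for equations parametrized by neural networks, and \citet{Marzouk} use the entropy of classes of vector fields for density estimation. \citet{Gusev} consider the different problem of a driver observed at few times. Logarithmic rates are typical for regression in infinite dimensions \citep{Meister,KLM,AMP}, and in the setting of \citet{AMP} higher smoothness does not improve them. We are not aware of earlier minimax rates for \eqref{eq:model} with vector fields of finite smoothness.

\paragraph{Contributions.}
(i) We determine the minimax exponent for \eqref{eq:model} uniformly in the state dimension, for every $\beta>0$ (Theorem~\ref{thm:main}). One estimator attains it without knowing the smoothness, the roughness or the state dimension. (ii) We determine the minimax rate in each fixed state dimension, and it is polynomial (Theorem~\ref{thm:finite}). (iii) We prove lower bounds for all local averages and all linear smoothers (Proposition~\ref{prop:limits}). (iv) In the pointwise Brownian setting of \citet{BGP}, we remove the H\"older hypothesis and raise the exponent from at most $1/2-\alpha$ to $4\alpha-1$, up to a power of $\log\log M$ (Theorem~\ref{thm:pointwise}).

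Section~\ref{sec:notation} defines the estimator and Section~\ref{sec:results} states the general results. Section~\ref{sec:application} treats Brownian inputs. The proofs are in the appendices.

\section{Notations and Background}\label{sec:notation}

Fix $d\ge2$, $\alpha\in(0,1]$ and $R,L>0$, and put $p=\lfloor1/\alpha\rfloor$. Let $\x$ be a weakly geometric $\alpha$-H\"older rough path over $\R^d$ on $[0,1]$. For an interval $J$, we write $\x_J^{(j)}$ for level $j$ of the signature of $\x|_J$, and $\x_J^w$ for its coordinate at a word $w$. The input space is
\[
\X_R=\{\x:\rn{\x}\le R\},\qquad \rn{\x}=\sum_{j=1}^p\sup_J\frac{|\x_J^{(j)}|^{1/j}}{|J|^\alpha}.
\]
We observe $M$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)\sim P$, with $X\in\X_R$ and $|Y|\le2L$. The regression function is $F(\x)=\E[Y|X=\x]$, and $P$ is \emph{noiseless} if $Y=F(X)$. The risk of an estimator $\tilde F$ is
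\[
\mathcal R(\tilde F,P)=\big(\E|\tilde F(X)-F(X)|^2\big)^{1/2},
\]
where $X$ is independent of the data. For a semi-metric $\varrho$, the Nadaraya--Watson estimator is
\begin{equation}\label{eq:NW}
\hat F_{\rm NW}(\x)=\frac{\sum_iY^{(i)}K(\varrho(\x,X^{(i)})/h)}{\sum_iK(\varrho(\x,X^{(i)})/h)},\qquad 0/0=0.
\end{equation}

Our estimator uses many semi-metrics together. For a large integer $k$, set
\[
n=\lceil(\log k)^2\rceil,\qquad N=\lceil\log\log k\rceil,\qquad h=2^{-n^2}.
\]
A \emph{window} is a dyadic subinterval of $[0,1]$ of length at least $2^{-n}$. Signatures on dyadic windows are familiar from applications \citep{Morrill}. The \emph{feature} of a window $J$ is the vector $q_J(\x)=(q_J^w)_{1\le|w|\le N}$, where $q^w_J$ is $\x^w_J$ clipped to $[-k,k]$ and rounded down to $h\mathbb Z$. A set $\mathcal S$ of windows defines the semi-metric
\[
\varrho_{\mathcal S}(\x,\y)=\max_{J\in\mathcal S}|q_J(\x)-q_J(\y)|.
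\]
Its balls of radius $h/2$ partition $\X_R$. Let $\mathcal V_k$ be the span of the indicators of these balls, over all $\mathcal S$ with $|\mathcal S|\le k$. Equivalently, $\mathcal V_k$ consists of the sums of functions that each depend on at most $k$ features. There are fewer than $2^{n+1}$ windows, and a feature takes at most $(2k/h+1)^{d^{N+1}}$ values. Hence
\begin{equation}\label{eq:dim}
\log\dim\mathcal V_k\le k(\log k)^{C(d)}.
\end{equation}
Take $k=\lceil\log M\cdot\exp(-\sqrt{\log\log M})\rceil$ and define
\begin{equation}\label{eq:estimator}
\hat G\in\operatorname*{arg\,min}_{G\in\mathcal V_k}\sum_{i=1}^M\big(Y^{(i)}-G(X^{(i)})\big)^2,\qquad
\hat F=\max\{-L,\min\{L,\hat G\}\}.
\end{equation}
This is a linear least squares problem with $M^{o(1)}$ unknowns. If only one set $\mathcal S$ is allowed, it reduces to \eqref{eq:NW} with $\varrho_{\mathcal S}$ and the box kernel.

\section{Minimax regression with signatures}\label{sec:results}

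\subsection{Convergence analysis}

The state space is $H=\R^e$ with the Euclidean norm, or $H=\ell^2$ if $e=\infty$. For $a>0$, write $a=j+\lambda$ with $j$ an integer and $\lambda\in(0,1]$. A map on $H$ has $\Lip^a$ norm at most $L$ if its Fr\'echet derivatives of orders $0,\dots,j$ are bounded by $L$ in operator norm, and the $j$th is $\lambda$-H\"older with constant $L$. In particular $C_b^3\subset\Lip^3$.

\begin{definition}\label{def:class}
Let $\beta>0$, and let $\gamma>1/\alpha$ be an integer. The class $\mathcal F_e$ consists of the maps $F:\X_R\to\R$ of the form \eqref{eq:model} with $\|\sigma_i\|_{\Lip^\gamma}\le L$ for all $i$ and $\|f\|_{\Lip^\beta}\le L$. The class $\mathcal P_e$ consists of the laws $P$ whose regression function lies in $\mathcal F_e$.
\end{definition}

Thus $F$ is smooth of order $\beta$ with respect to the \emph{unknown} semi-metric $|Z_1(\x)-Z_1(\y)|$. The law of $X$ is arbitrary, and $\mathcal P_e\subset\mathcal P_\infty$ for every $e$. We use the exponents
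\begin{equation}\label{eq:exponents}
\mu=\alpha(\gamma+1),\qquad \kappa=\mu-\tfrac12,\qquad \theta=\gamma+1-\tfrac1\alpha,\qquad s=\min\{\beta,\theta\}.
\end{equation}
Note that $\mu>1$ and $\theta>1$. Positive constants $c,C$ may depend on $\alpha,\beta,\gamma,d,L,R$. They depend on $e$ only in statements about a fixed finite $e$.

\begin{theorem}\label{thm:main}
For all large $M$ the following hold.
\begin{itemize}
\item[(i)] For every $\varepsilon>0$, the estimator \eqref{eq:estimator} satisfies
\[
\sup_{P\in\mathcal P_\infty}\mathcal R(\hat F,P)\le C_\varepsilon(\log M)^{-s\kappa+\varepsilon}.
\]
\item[(ii)] Let $d>1/\alpha$. For every estimator $\tilde F$ there is a noiseless $P\in\mathcal P_e$, with $e\le C\log M$, such that
\[
\mathcal R(\tilde F,P)\ge c(\log M)^{-s\kappa}.
\]
\end{itemize}
\end{theorem}

Smoothness beyond $\beta=1$ therefore improves the rate, and it does so exactly up to $\beta=\theta$. The same effective smoothness appears when the state dimension is fixed.

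\begin{theorem}\label{thm:finite}
Let $1\le e<\infty$. For all large $M$,
\[
cM^{-s/(2s+e)}\le\inf_{\tilde F}\sup_{P\in\mathcal P_e}\mathcal R(\tilde F,P)\le CM^{-s/(2s+e)}.
\]
For each $\delta\in(0,1)$ and all large $M$, there is an estimator such that
\[
\PP\big[|\tilde F(X)-F(X)|\le C(\delta M)^{-s/e}\big]\ge1-\delta\qquad\text{for all noiseless }P\in\mathcal P_e.
\]
Every estimator has $|\tilde F(X)-F(X)|\ge cM^{-s/e}$ with probability at least $1/4$ for some noiseless $P\in\mathcal P_e$.
\end{theorem}

The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}. The estimators of Theorem~\ref{thm:finite} search a net of pairs $(\sigma,f)$. They need the parameters of the class, and we do not claim that they are efficient to compute.

\subsection{Windowed signature semi-metrics on path-spaces}

Theorem~\ref{thm:main}(i) rests on the following uniform approximation result.

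\begin{theorem}\label{thm:approx}
For every $\varepsilon>0$ and all large $k$,
\[
\sup_{F\in\mathcal F_\infty}\ \inf_{G\in\mathcal V_k}\ \sup_{\x\in\X_R}|F(\x)-G(\x)|\le C_\varepsilon k^{-s\kappa+\varepsilon}.
\]
\end{theorem}

\begin{remark}\label{rem:idea}
The Euler scheme on $k$ fixed windows locates the state to within $k^{1-\mu}$. The proof improves on this twice. Choosing the windows at random gives the accuracy $k^{1/2-\mu}=k^{-\kappa}$. Expanding $\sigma$ and $f$ around this random pilot then raises the accuracy to the power $s$. The expansion involves far more than $k$ windows, and the main task is to arrange that each of its terms involves at most $k$. Averaging over the random choices then gives an element of $\mathcal V_k$.

Several ingredients have precedents. The gain of $1/2$ from randomization is known for ordinary differential equations \citep{Kacewicz,HM}, and random telescoping sums are used by \citet{RG}. Our recursion for bias and variance is a discrete form of stochastic sewing \citep{Le,FHL}. Expansion around a pilot is a standard way to reduce bias \citep[see, e.g.,][]{KL}. Passing from an algorithm with few queries to a function of low degree is classical for Boolean functions \citep{NS}.
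\end{remark}

\begin{remark}
For $\beta\le1$, every bounded function on $\X_R$ in the signature H\"older classes of \citet{BGP} lies in $\mathcal F_\infty$, for each $\gamma$ and a suitable $L$. Indeed, the signature solves a linear equation in a Hilbert space and is bounded on $\X_R$, so its vector fields can be cut off. A H\"older function of it extends to the whole Hilbert space by McShane's theorem. For the distance truncated at a fixed level, take the log-signature as the state. If $\nu$ is its dimension, Theorem~\ref{thm:finite} with large $\gamma$ gives their rate $M^{-\beta/(2\beta+\nu)}$ in $L^2$, for every $\beta>0$ and without a density assumption. This last case is ordinary regression in $\R^\nu$, since the state is then known.
\end{remark}

\subsection{Solution maps of rough differential equations}

Let $\alpha\in(1/3,1/2)$ and $\sigma\in C_b^3$, and let $\mathcal I(\x)$ be a coordinate of $Z_1$. This is the setting of \citet[Section~3.3]{BGP}. Solutions are bounded on $\X_R$, so $f$ can be taken smooth. Hence $\gamma=3$ and $s=\theta=4-1/\alpha$, and Theorems~\ref{thm:main} and~\ref{thm:finite} give the following.

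\begin{corollary}\label{cor:RDE}
For every input law on $\X_R$ and every state dimension, the estimator \eqref{eq:estimator} learns $\mathcal I$ with risk at most
\[
(\log M)^{-\zeta+o(1)},\qquad \zeta=(4-1/\alpha)(4\alpha-1/2)\in(5/6,3).
\]
In a fixed state dimension $e$, the risk $CM^{-\theta/(2\theta+e)}$ is attainable.
\end{corollary}

At $\alpha=0.4$, for example, $\zeta=1.65$, while the exponent of \citet{BGP} is at most $0.1$. Their bound is pointwise, and we make the pointwise comparison in Section~\ref{sec:application}.

These rates cannot be reached by changing the metric in \eqref{eq:NW}. Call $\tilde F(\x)=\sum_iW_i(\x)Y^{(i)}$ a \emph{linear smoother} if the weights depend only on $\x$ and the inputs $X^{(j)}$. Kernel ridge regression with fixed tuning is an example. Call it a \emph{local average} if also $W_i\ge0$ and $\sum_iW_i\le1$.

\begin{proposition}\label{prop:limits}
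Let $\alpha,\beta,\gamma$ be as in Definition~\ref{def:class}, let $d>1/\alpha$, and let $M$ be large. Over the noiseless laws in $\mathcal P_{d+1}$, every local average has maximal risk at least $c(\log M)^{-\kappa}$, and every linear smoother has maximal risk at least $c(\log M)^{-s\mu}$.
\end{proposition}

\section{Application: learning the solution map of SDEs}\label{sec:application}

Let $\alpha\in(1/3,1/2)$, and let $\mathbf B$ be the Stratonovich Brownian rough path. Following \citet{BGP}, take as input the path $X=\mathbf B^R$ obtained by stopping $\mathbf B$ when its norm on $[0,t]$ reaches $R$. Let $\mathcal H$ be the set of lifts of Cameron--Martin paths. For $J_i=[(i-1)/m,i/m]$, define
\[
\varrho_m(\x,\y)=\max_{1\le i\le m}\Big(\sum_{1\le|w|\le\gamma}|\x^w_{J_i}-\y^w_{J_i}|^2\Big)^{1/2}.
\]

\begin{theorem}\label{thm:pointwise}
Let $F\in\mathcal F_\infty$ and $X=\mathbf B^R$, and suppose that $c_K1_{[0,1]}\le K\le1_{[0,1]}$ with $c_K>0$. In \eqref{eq:NW}, take $\varrho=\varrho_m$ and $h=m^{-\mu}$, where $m=\lfloor\log M/(\log\log M)^2\rfloor$. Then, for every $\x\in\mathcal H$ with $\rn{\x}<R$, every $\delta\in(0,1)$ and all large $M$,
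\[
\PP\left[|\hat F_{\rm NW}(\x)-F(\x)|\le C\Big(\frac{(\log\log M)^2}{\log M}\Big)^{\min\{\beta,1\}(\mu-1)}\right]\ge1-\delta.
\]
\end{theorem}

For $F=\mathcal I$ and $\sigma\in C_b^3$ the exponent is $4\alpha-1$, which is more than twice $1/2-\alpha$. No further condition on $\mathcal I$ is needed. The proof is in Appendix~\ref{app:pointwise}.

\section{Conclusion}

The difficulty of learning \eqref{eq:model} is governed by the effective smoothness $s$ and by the exponent $\kappa$ with which the hidden state can be located. Sums of functions that are locally constant in windowed signature semi-metrics attain the product $s\kappa$.

Some questions remain. The two bounds in Theorem~\ref{thm:main} differ by a factor $(\log M)^{o(1)}$. Its lower bound needs $d>1/\alpha$, which means $d\ge3$ in Corollary~\ref{cor:RDE}. All our lower bounds use specially constructed input laws, and we do not claim optimality for Brownian inputs.

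\appendix

\section{Convergence Guarantee}\label{app:upper}

We write $\Lip(\cdot)$ for the Lipschitz constant. We repeatedly use the following fact. If $\nu>1$ and $u(2\tau)\le2(1+C\tau^\alpha)u(\tau)+C\tau^\nu$ for $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, then for such $\tau\le1$
\begin{equation}\label{eq:doubling}
u(\tau)/\tau\le C'\big(u(\tau_0)/\tau_0+\tau^{\nu-1}\big).
\end{equation}
To see this, divide by $2\tau$ and iterate. The product of the factors $1+C\tau^\alpha$ is bounded.

\subsection{Flow estimates}

Let $\Phi_J:H\to H$ be the flow of \eqref{eq:model} over an interval $J$. Put $V_\emptyset=\id$ and $V_{iw}=DV_w\,\sigma_i$. For $1\le|w|\le\gamma$ we have $\|V_w\|_{\Lip^{\gamma+1-|w|}}\le C$. The Euler map of level $j$ is $\mathcal E^j_J(z)=\sum_{|w|\le j}V_w(z)\x_J^w$.

The next lemma is a form of the estimate of \citet{Davie}; see \citet[Chapter~10]{FV} and \citet{BGLY}. We recall the argument to show that the constants do not depend on $H$.

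\begin{lemma}\label{lem:flow}
For all $\x\in\X_R$ and all intervals $J\subset[0,1]$,
\[
\Lip(\Phi_J-\id)\le C|J|^\alpha,\qquad \sup_H|\Phi_J-\mathcal E_J^\gamma|\le C|J|^\mu,\qquad \Lip(\Phi_J-\mathcal E_J^{\gamma-1})\le C|J|^{\alpha\gamma}.
\]
\end{lemma}

\begin{proof}
Every $\x\in\X_R$ is a uniform limit of lifted Lipschitz paths with norms at most $C$ \citep[Chapter~8]{FV}. The signatures and the solutions converge along this sequence by Lyons' continuity theorems, which hold in Banach spaces \citep{LCL}. So we may assume that $\x$ is Lipschitz. We also use that $|\x_J^w|\le C|J|^{\alpha|w|}$ for $|w|\le\gamma$, and that some path of length at most $C|J|^\alpha$ has the same signature as $\x|_J$ up to level $\gamma$ \citep[Chapters~7 and~9]{FV}.

Let $j\in\{\gamma-1,\gamma\}$, so that $\alpha(j+1)>1$. We first show that, for vector fields of bounded $\Lip^j$ norm,
\begin{equation}\label{eq:davie}
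\sup_H|\Phi_J-\mathcal E^j_J|\le C|J|^{\alpha(j+1)}.
\end{equation}
For a solution $Z$, an interval $J=[t,t']$ and $|w|\le j$, put
\[
R_J^w=V_w(Z_{t'})-\sum_{|v|\le j-|w|}V_{vw}(Z_t)\x_J^v.
\]
For a driver of length $\lambda$, iterating the equation bounds this remainder by $C\lambda^{j+1-|w|}$. Apply this to the short path above, with the solution started at $Z_t$. Its endpoint is then within $|R_J^\emptyset|+C|J|^{\alpha(j+1)}$ of $Z_{t'}$. Since $V_w$ is Lipschitz,
\[
|R_J^w|\le C|R_J^\emptyset|+C|J|^{\alpha(j+1-|w|)}.
\]
If $J_1,J_2$ are the halves of $J$, Chen's identity gives
\[
R_J^\emptyset=R_{J_1}^\emptyset+R_{J_2}^\emptyset+\sum_{1\le|w|\le j}R_{J_1}^w\x_{J_2}^w.
\]
So \eqref{eq:doubling} applies to $u(\tau)=\sup_{|J|=\tau}|R_J^\emptyset|$ with $\nu=\alpha(j+1)$. The driver is Lipschitz, so $u(\tau_0)/\tau_0\to0$ as $\tau_0\to0$. This proves \eqref{eq:davie}.

Now take two solutions $Z,Z'$ at distance $\epsilon\in(0,1]$ at the start of $J$. The pair $(Z,(Z'-Z)/\epsilon)$ solves the equation on $H\oplus H$ with vector fields
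\[
(z,y)\mapsto\Big(\sigma_i(z),\int_0^1D\sigma_i(z+t\epsilon y)y\,dt\Big).
\]
After a smooth cut-off outside $\{|y|\le2\}$, these have $\Lip^{\gamma-1}$ norm at most $C$. By \eqref{eq:davie} the pair moves by at most $C|J|^\alpha$, so the cut-off is inactive if $|J|\le c$. The second component of the Euler map of the pair is $(\mathcal E_J^{\gamma-1}(z+\epsilon y)-\mathcal E_J^{\gamma-1}(z))/\epsilon$. Hence \eqref{eq:davie} with $j=\gamma-1$ gives the third claim for $|J|\le c$, and the first claim follows from it. For longer $J$, compose boundedly many short flows.
\end{proof}

All the flows are therefore $C$-Lipschitz. If we follow a partition and make an error $\epsilon_i$ in the $i$th step, the final error is at most $C\sum_i\epsilon_i$. We refer to this as \emph{telescoping}.

Let $k$ be large. Then $N\ge\gamma$, clipping does not affect levels up to $\gamma$, and $h\le|J|^\mu$ for every window $J$. The map
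\[
E_J(z)=z+\sum_{1\le|w|\le\gamma}V_w(z)q_J^w
\]
depends on $\x$ through one feature. With $\tau=|J|$, Lemma~\ref{lem:flow} gives
\begin{equation}\label{eq:E}
\Lip(E_J-\id)\le C\tau^\alpha,\qquad \sup_H|\Phi_J-E_J|\le C\tau^\mu,\qquad \Lip(\Phi_J-E_J)\le C\tau^{\alpha\gamma}.
\end{equation}
The map $A=D\mathcal E_J^{\gamma-1}(z)$ has norm at most $1+C\tau^\alpha$ and is $C\tau^\alpha$-Lipschitz in $z$. Hence, for $\Psi\in\{\Phi_J,E_J\}$,
\begin{equation}\label{eq:linear}
|\Psi(z+y)-\Psi(z)-Ay|\le C\big(\tau^\alpha|y|^2+\tau^{\alpha\gamma}|y|\big).
\end{equation}

\subsection{A random pilot}

In this subsection and the next, probabilities refer to an auxiliary \emph{seed}. It takes finitely many values, and its law does not depend on $\x$.

\begin{lemma}\label{lem:pilot}
Let $m\le k$ be a large power of two and let $Q\ge1$ be an integer. For $t\in2^{-n}\mathbb Z\cap[0,1]$ there are functions $\bar Z_t$ of $\x$ and the seed, with $\bar Z_0=0$ and $|\bar Z_t|\le C$, such that the following hold.
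\begin{itemize}
\item[(a)] For each seed and each $t$, $\bar Z_t$ is a function of at most $k_0=CQ^2mn^2$ features.
\item[(b)] For a suitable constant $C_0$, with $\ell=C_0m^{-\kappa}$, every $\x\in\X_R$ satisfies
\[
\PP\big[\max_t|\bar Z_t-Z_t|>\ell\big]\le2^n\exp(-Q^2/8).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We construct a random map $\hat\Phi_J$ for each window. Consider the error $\hat\Phi_J(z)-\Phi_J(z)$. Let $a(\tau)$ be its largest possible norm, $b(\tau)$ the norm of its mean, and $v(\tau)$ its $L^2$ norm, each maximized over $z$, $\x$ and $|J|=\tau$. Below, $J$ has halves $J_1,J_2$ of length $\tau$, and we abbreviate $E_{J_i}$ to $E_i$, and likewise for $\Phi$ and $\hat\Phi$.

\emph{Windows of length at most $1/m$.} If $|J|=2^{-n}$, put $\hat\Phi_J=E_J$. Otherwise toss a fair coin and put
\[
\hat\Phi_J=2E_2\circ\hat\Phi_1-E_2\circ E_1\qquad\text{or}\qquad\hat\Phi_J=2\hat\Phi_2\circ E_1-E_2\circ E_1.
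\]
For a given seed, this uses at most $2n+1$ features. By \eqref{eq:E}, $a(2\tau)\le2(1+C\tau^\alpha)a(\tau)+C\tau^\mu$. So \eqref{eq:doubling} gives
\begin{equation}\label{eq:a}
v(\tau)\le a(\tau)\le C\tau^\mu\qquad(\tau\le1/m).
\end{equation}
For the bias, write
\begin{align*}
\E\hat\Phi_J(z)-\Phi_J(z)={}&\E\big[E_2(\hat\Phi_1z)-E_2(\Phi_1z)\big]+\E\big[(\hat\Phi_2-\Phi_2)(E_1z)\big]\\
&+\big[(\Phi_2-E_2)(E_1z)-(\Phi_2-E_2)(\Phi_1z)\big].
\end{align*}
By \eqref{eq:linear} and \eqref{eq:a}, the first term is at most $(1+C\tau^\alpha)b(\tau)+C\tau^{\alpha\gamma+\mu}$ in norm. The second is at most $b(\tau)$. The third is at most $C\tau^{\alpha\gamma+\mu}$ by \eqref{eq:E}. As $\alpha\gamma>1$, we can use \eqref{eq:doubling} with $\nu=\mu+1$, and we get
\begin{equation}\label{eq:b}
m\,b(1/m)\le C\big(2^{-n(\mu-1)}+m^{-\mu}\big)\le Cm^{-\mu}.
\end{equation}

\emph{Longer windows.} Put $\hat\Phi_J=\hat\Phi_2\circ\hat\Phi_1$, with independent seeds. The error is
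\[
(\hat\Phi_2-\Phi_2)(\hat\Phi_1z)+\big[\Phi_2(\hat\Phi_1z)-\Phi_2(\Phi_1z)\big].
\]
Condition on the first seed, and use \eqref{eq:linear} for the mean of the bracket. This gives
\begin{align*}
v(2\tau)^2&\le v(\tau)^2+\big((1+C\tau^\alpha)v(\tau)+b(\tau)\big)^2,\\
b(2\tau)&\le(2+C\tau^\alpha)b(\tau)+C\tau^\alpha v(\tau)^2+C\tau v(\tau).
\end{align*}
For $\bar v(\tau)=v(\tau)/\sqrt\tau$ and $\bar b(\tau)=b(\tau)/\tau$ we obtain
\begin{align*}
\bar v(2\tau)&\le(1+C\tau^\alpha)\bar v(\tau)+\sqrt\tau\,\bar b(\tau),\\
\bar b(2\tau)&\le(1+C\tau^\alpha)\bar b(\tau)+C\tau^\alpha\bar v(\tau)^2+C\sqrt\tau\,\bar v(\tau).
\end{align*}
As long as $\bar v+\bar b\le1$, this sum grows by a factor at most $1+C\tau^{\min\{\alpha,1/2\}}$ in each step. The product of these factors is bounded. At $\tau=1/m$ the sum is at most $Cm^{-\kappa}$, by \eqref{eq:a} and \eqref{eq:b}. For large $m$ it therefore stays below $C'm^{-\kappa}\le1$. Together with \eqref{eq:a}, this proves
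\[
v(\tau)\le Cm^{-\kappa}\sqrt\tau\qquad\text{for every window length }\tau.
\]

\emph{The pilot.} Split $[0,t]$ into at most $n$ windows of distinct lengths, and apply the corresponding maps $\hat\Phi_J$ to $0$ in order, with independent seeds. By telescoping, the result is within $Cm^{-\kappa}$ of $Z_t$ in $L^2$. It is also bounded by $C$ for every seed, by \eqref{eq:a} and telescoping over windows of length at most $1/m$. For a suitable $C_0$, it is within $\ell/3$ of $Z_t$ with probability at least $3/4$.

We boost this probability with the usual metric median \citep[see][]{HS}. Take $Q^2$ independent copies. Let $\bar Z_t$ be the first copy that minimizes the radius of a ball centred at it and containing more than half of the copies. By Hoeffding's inequality, with probability at least $1-\exp(-Q^2/8)$ more than half of the copies are within $\ell/3$ of $Z_t$. The minimal ball then has radius at most $2\ell/3$ and contains one of those copies. Hence $|\bar Z_t-Z_t|\le\ell$. A union bound gives (b), and counting features gives (a).
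\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Fix a small $\eta>0$. In this proof constants may depend on $\eta$, and ``bounded'' means bounded independently of $k$. Choose powers of two $m\asymp k^{1-4\eta}$ and $Q\asymp m^\eta$. Take $\bar Z$, $\ell$ and $k_0$ from Lemma~\ref{lem:pilot}. Put $r=Q^2\ell$, and let $\tau_*\asymp r^{1/\alpha}$ be a power of two. Since $\theta>1$, for small $\eta$ and large $k$ we have
\begin{equation}\label{eq:scales}
r^\theta=o(\ell),\qquad 2^{-n}\le m^{-C}\le\tau_*\le1/Q.
\end{equation}

Fix the seed. We say that a function of $\x$ has \emph{order} $j$ if it is a finite sum of functions that each depend on at most $j$ features. We work with polynomial maps $H\to H$ whose coefficients, which are bounded multilinear maps, depend on $\x$. Such a polynomial has order $j$ if its coefficients do. Sums preserve the order, and orders add under products and compositions of multilinear maps. In particular, substituting polynomials of bounded degree and order $j$ into one another gives bounded degree and order $Cj$.

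All the polynomials below are defined for every $\x$. We prove error estimates when $\x$ is \emph{good}, meaning that $\max_t|\bar Z_t-Z_t|\le\ell$.

\paragraph{Step 1: short windows.}
We claim that each window $J=[t,t']$ of length $1/Q$ has a polynomial $P_J$, of bounded degree and order $Ck_0$, such that for good $\x$
\begin{equation}\label{eq:PJ}
|P_J(z)-\Phi_J(z)|\le C|J|r^\theta\qquad\text{whenever }|z-Z_t|\le cr.
\end{equation}

Start with $|J|=\tau_*$. Obtain $P_J$ from $E_J$ by replacing each $V_w$ with its Taylor polynomial of degree $\gamma-|w|$ at $\bar Z_t$. This has order $k_0+1$. For $|z-Z_t|\le r$, the replacement changes the term of $w$ by at most $Cr^{\gamma+1-|w|}\tau_*^{\alpha|w|}\le Cr^{\gamma+1}$. The error of $E_J$ is at most $C\tau_*^\mu\le Cr^{\gamma+1}$. Since $r^{\gamma+1}\asymp\tau_*r^\theta$, \eqref{eq:PJ} holds at this length.

We now pass from $\tau_*$ to $1/Q$ in stages, each of which multiplies the length by at most $Q^{\alpha/2}$. By \eqref{eq:scales}, boundedly many stages suffice. Let $J$ consist of at most $Q^{\alpha/2}$ windows $J_j=[t_{j-1},t_j]$, for which \eqref{eq:PJ} holds with some radius $r'\asymp r$. Define the Picard iteration
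\[
z_0^{(i)}=z,\qquad z_j^{(0)}=\bar Z_{t_j},\qquad z_j^{(i+1)}=z+\sum_{l=1}^j(P_{J_l}-\id)\big(z_{l-1}^{(i)}\big)\qquad(j\ge1).
\]
Let $|z-Z_{t_0}|\le r'/8$. The exact values $z_j=\Phi_{[t_0,t_j]}(z)$ satisfy $z_j=z+\sum_{l\le j}(\Phi_{J_l}-\id)(z_{l-1})$. By Lemma~\ref{lem:flow} they are within $r'/4$ of $Z_{t_j}$. So $\epsilon_i=\max_j|z_j^{(i)}-z_j|$ satisfies $\epsilon_0\le\ell+r'/4\le r'/2$.

If $\epsilon_i\le r'/2$, then \eqref{eq:PJ} applies at each $z^{(i)}_{l-1}$. Since $\Lip(\Phi_{J_l}-\id)\le CQ^{-\alpha}$, we get
\[
\epsilon_{i+1}\le CQ^{-\alpha/2}\epsilon_i+C|J|r^\theta.
\]
This is again at most $r'/2$. As $Q\asymp m^\eta$ and $|J|r^\theta\ge m^{-C}$, boundedly many iterations give $\epsilon_i\le C|J|r^\theta$. Let $P_J(z)$ be the final iterate at the right endpoint of $J$. It is built from sums and boundedly many nested substitutions, so it has bounded degree and order $Ck_0$. This proves the claim.

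\paragraph{Step 2: the whole interval.}
Let $J_j=[(j-1)/Q,j/Q]$ for $1\le j\le Q$. Write
\[
P_{J_j}(\bar Z_{(j-1)/Q}+u)-\bar Z_{j/Q}=c_j+A_ju+U_j(u),
\]
where $A_j$ is linear and $U_j$ contains the terms of degree at least two. All three have order $Ck_0$.

For good $\x$, the left side is at most $Cr$ in norm on a ball $|u|\le cr$. Its degree is bounded. By restriction to lines and polarization, its coefficient of degree $i$ has norm at most $Cr^{1-i}$. On any ball $|u|\le C\ell$ we therefore have $\Lip(U_j)\le C\ell/r=CQ^{-2}$, and
\begin{equation}\label{eq:block}
\Phi_{J_j}(\bar Z_{(j-1)/Q}+u)-\bar Z_{j/Q}=c_j+A_ju+U_j(u)+O(r^\theta/Q).
\end{equation}

Put $A_{j:i}=A_j\cdots A_{i+1}$ and $A_{j:j}=\id$. We show that $\Lambda=\max_{i\le j}\|A_{j:i}\|$ is bounded for good $\x$. Fix $i$ and a vector $y_i$ of norm $\ell$, and put
\[
y_j=\Phi_{[i/Q,j/Q]}(Z_{i/Q}+y_i)-Z_{j/Q}.
\]
Then $|y_j|\le C\ell$. Subtracting two instances of \eqref{eq:block} gives $y_j=A_jy_{j-1}+O(\ell Q^{-2}+r^\theta/Q)$. Solve this recursion for $A_{j:i}y_i$, and take the supremum over $i$, $j$ and $y_i$. We find
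\[
\Lambda\ell\le C\ell+C\Lambda(\ell/Q+r^\theta).
\]
By \eqref{eq:scales}, $\Lambda\le C$.

Now define $u_j^{(0)}=0$ and
\[
u_j^{(i+1)}=\sum_{l=1}^jA_{j:l}\big(c_l+U_l(u_{l-1}^{(i)})\big)\qquad(0\le j\le Q).
\]
By \eqref{eq:block}, the true corrections $u_j=Z_{j/Q}-\bar Z_{j/Q}$ form a fixed point of this iteration up to an error $O(r^\theta)$. The error $\epsilon_i=\max_j|u_j^{(i)}-u_j|$ satisfies $\epsilon_0\le\ell$. As long as $\epsilon_i\le\ell$,
\[
\epsilon_{i+1}\le CQ^{-1}\epsilon_i+Cr^\theta\le\ell.
\]
Boundedly many iterations thus give a vector $u^*=u_Q^{(i)}$ with $|\bar Z_1+u^*-Z_1|\le Cr^\theta$. The products $A_{j:l}$ have order $CQk_0$, and hence so does $u^*$.

\paragraph{Step 3: the read-out and the average.}
Let $T$ be the Taylor polynomial of $f$ at $\bar Z_1$ of degree $\lceil\beta\rceil-1$, and put $G^*=T(\bar Z_1+u^*)$. For good $\x$,
\[
|G^*(\x)-F(\x)|\le|T(\bar Z_1+u^*)-T(Z_1)|+|T(Z_1)-f(Z_1)|\le C(r^\theta+\ell^\beta)\le Cr^s.
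\]
The order of $G^*$ is at most $CQ^3mn^2\le Ck^{1-\eta}n^2\le k$. So $G^*\in\mathcal V_k$ for every seed, and $G=\E G^*\in\mathcal V_k$.

It remains to bound $G^*$ when $\x$ is not good. The pilots are always bounded, so the polynomials at length $\tau_*$ have bounded coefficients. Step~1 has boundedly many rounds, each consisting of substitutions and sums of at most $m$ terms. It therefore produces coefficients of norm at most $m^C$. In Step~2, $\|A_{j:l}\|\le m^{CQ}$, and there are again boundedly many rounds. Hence $|G^*|\le m^{CQ}$ for all $\x$ and all seeds. By Lemma~\ref{lem:pilot}(b), for every $\x\in\X_R$,
\[
|G(\x)-F(\x)|\le Cr^s+m^{CQ}2^n\exp(-Q^2/8)\le Ck^{-s(\kappa-2\eta)(1-4\eta)}.
\]
Taking $\eta$ small proves the theorem.\qed

\subsection{Upper bounds in Theorems~\ref{thm:main} and~\ref{thm:finite}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
We use \citet[Theorem~11.3]{GKKW}. Suppose that $|Y|\le2L$ and that the regression function is bounded by $L$. Then least squares over a linear space of dimension $D$, clipped at $L$, has squared risk at most $CL^2D\log M/M$ plus eight times the squared $L^2$ distance from the regression function to that space.

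Apply this with the vector $q(X)$ of all features as the covariate. If $G\in\mathcal V_k$ is uniformly within $\epsilon$ of $F$, then $\E[Y|q(X)]$ is within $\epsilon$ of $G(X)$ and within $2\epsilon$ of $F(X)$. Theorem~\ref{thm:approx} and \eqref{eq:dim} now give
\[
\mathcal R(\hat F,P)\le M^{-1/2+o(1)}+C_\varepsilon k^{-s\kappa+\varepsilon}.
\]
Since $k=(\log M)^{1-o(1)}$ and $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:finite}]
All solutions stay in a fixed ball of $\R^e$. Take a cube that contains the unit neighbourhood of this ball, and let $\ell\le1$. Suppose that two pairs $(\sigma,f)$ and $(\sigma',f')$ as in Definition~\ref{def:class} satisfy $|\sigma-\sigma'|\le\ell^\gamma$ and $|f-f'|\le\ell^\beta$ on the cube.

At a point $z$ of the ball, the Taylor polynomial of $\sigma-\sigma'$ of degree $\gamma-1$ is $O(\ell^\gamma)$ within distance $\ell$ of $z$. So $|D^j(\sigma-\sigma')(z)|\le C\ell^{\gamma-j}$ for $j<\gamma$. Hence $|V_w(z)-V'_w(z)|\le C\ell^{\gamma+1-|w|}$ for $1\le|w|\le\gamma$. By Lemma~\ref{lem:flow}, on an interval of length comparable to $\ell^{1/\alpha}$ the two flows differ at $z$ by at most $C\ell^{\gamma+1}$. Telescoping gives $|Z_1-Z_1'|\le C\ell^\theta$. Therefore
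\[
\sup_{\X_R}|F-F'|\le\ell^\beta+C\ell^{\theta\min\{\beta,1\}}\le C\ell^s.
\]
On a cube in $\R^e$, a $\Lip^a$ ball has a uniform $\ell^a$-net with at most $\exp(C\ell^{-e})$ elements \citep{KT}. So $\mathcal F_e$ contains a uniform $\epsilon$-net $\mathcal N$ with $\log|\mathcal N|\le C\epsilon^{-e/s}$.

By Bernstein's inequality and a union bound, least squares over the finite class $\mathcal N$ has squared risk at most $C(\epsilon^2+\log(2|\mathcal N|)/M)$. Take $\epsilon=M^{-s/(2s+e)}$.

For noiseless data, return any $G\in\mathcal N$ that fits all the data to within $\epsilon$. Such an element exists. An element with $\PP[|G(X)-F(X)|>\epsilon]>\delta/2$ fits with probability at most $\exp(-\delta M/2)$. With $\epsilon=C(\delta M)^{-s/e}$ we have $\log|\mathcal N|\le\delta M/4$. The error at $X$ then exceeds $\epsilon$ with probability at most $\exp(-\delta M/4)+\delta/2\le\delta$.
\end{proof}

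\section{Signature appendix}\label{app:lower}

\subsection{Loops with trivial truncated signature}

For a Lipschitz path $\xi$, let $\|\xi\|_{cc}$ be the least length of a path with the same signature up to level $p$. This quantity is homogeneous, invariant under reversal, and subadditive under concatenation $*$. It is comparable to $\sum_{j\le p}|\xi^{(j)}|^{1/j}$ \citep[Chapter~7]{FV}. So $\rn{\xi}$ is comparable to $\sup_J\|\xi|_J\|_{cc}/|J|^\alpha$, and a concatenation of boundedly many paths of bounded norm has bounded norm.

Call $\xi$ \emph{null} if $\|\xi\|_{cc}=0$. Deleting a null piece from a path does not change $\|\cdot\|_{cc}$. Let $\iota$ be the segment $\ee_1$ and $\upsilon_0$ the segment $\ee_2/8$. Put
\[
\upsilon_{j+1}=\iota*\upsilon_j*\iota^{-1}*\upsilon_j^{-1},\qquad\upsilon=\upsilon_p,
\]
where the inverse denotes reversal. The loop $\upsilon$ is null, since it is a commutator of weight $p+1$. It stays in $[0,p]\times[0,1/8]$, and its second coordinate moves only when its first coordinate is an integer. Each commutator acts on integrals of the form below as a forward difference, so
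\begin{equation}\label{eq:loop}
\int\psi(\upsilon^1)\,d\upsilon^2=\frac18\sum_{j=0}^p(-1)^{p-j}\binom pj\psi(j).
\end{equation}

Fix a smooth radial function $\chi$ on Hilbert space that equals $1$ for $|z|\le1/4$ and $0$ for $|z|\ge1/2$.

\paragraph{Normalization.}
Below, all paths and read-outs have norm at most $C$. Each vector field is a constant of norm at most $1$, plus $\eta$ times a field of $\Lip^\gamma$ norm at most $C$. Here $\eta\in(0,1]$ is a free constant, and $C$ does not depend on it. Replacing $(\xi,\sigma,f)$ by $(\lambda\xi,\lambda\sigma(\cdot/\lambda^2),\eta f(\cdot/\lambda^2))$ multiplies the state by $\lambda^2$ and the output by $\eta$. If we choose first $\lambda$ and then $\eta$ small, the new objects satisfy the bounds $R$ and $L$. This changes the lower bounds by a constant factor only, so we leave it implicit.

\medskip
The first lemma turns separated states into arbitrary signs. It uses many small loops to amplify a small change of the vector fields, as do the counterexamples of \citet{Davie}.

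\begin{lemma}\label{lem:read}
Suppose that $\sigma_1=\ee_1$, and that $\sigma_2$ equals a constant $v\in\{0,\ee_2\}$ on $\{z_1>1\}$. Let $\ell$ be small, and let $\mathcal A\subset\{2\le z_1\le3\}$ be finite and $(p+2)\ell$-separated. Say that a path \emph{reaches} $a$ if it drives $0$ to $a$ and moves only along $\ee_1$ while the state is in $\{z_1>1\}$.

There are a path $\pi$ of bounded norm and a number $\Delta\asymp\ell^s$, both independent of $\sigma$ and $\mathcal A$, and numbers $y_a$ that vanish when $a_1=2$, with the following property. For all signs $(\omega_a)_{a\in\mathcal A}$ there is a map $F_\omega$ of the form \eqref{eq:model}, on the same state space and normalized as above, such that
\[
F_\omega(\xi*\pi)=y_a+\omega_a\Delta\qquad\text{whenever $\xi$ reaches }a\in\mathcal A.
\]
\end{lemma}

\begin{proof}
Put $g(z)=\sum_a\omega_a\chi((z-a)/\ell)$. The supports of the summands are disjoint and lie in $\{z_1>1\}$. Hence $\ell^\beta g$ and $\ell^\gamma g$ are bounded in $\Lip^\beta$ and $\Lip^\gamma$ respectively. If $\beta\le\theta$, take $f=\ell^\beta g$, $y_a=0$, and $\pi$ constant.

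Suppose that $\beta>\theta$. Let $\pi$ consist of $m_0=\lfloor\ell^{-1/\alpha}\rfloor$ copies of $\ell\upsilon$, run at constant speed. Complete copies are null, so
\[
\|\pi|_J\|_{cc}\le C\ell\min\{1,m_0|J|\}\le C|J|^\alpha.
\]
Replace $\sigma_2$ by $\sigma_2+(-1)^p\eta\ell^\gamma g\,\ee_1$. This does not change the solution along a path that reaches $a$. Along $\pi$, the state then has the form $a+\ell\upsilon^1\ee_1+\ell\upsilon^2v+u\ee_1$, where $u$ is the accumulated perturbation. Since $\theta>1$,
\[
|u|\le Cm_0\ell^{\gamma+1}\le C\ell^\theta\le\ell/8.
\]
When $\upsilon^1=0$, the state is within $\ell/4$ of $a$, so $g=\omega_a$. When $\upsilon^1\in\{1,\dots,p\}$, it is more than $\ell/2$ away from every point of $\mathcal A$, so $g=0$. By \eqref{eq:loop}, the final value of $u$ is $\omega_a\Delta$, where $\Delta=\eta m_0\ell^{\gamma+1}/8\asymp\ell^\theta$. Let $f$ be a smooth compactly supported function of $z_1$ that equals $z_1-2$ on $[1,4]$, and put $y_a=a_1-2$.
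\end{proof}

The second lemma stores $m$ bits of the path in the state, each with amplitude $m^{-\mu}$.

\begin{lemma}\label{lem:write}
Let $d>1/\alpha$, and let $m=2^{dq}$ with $q$ a large integer. There are paths $\xi_u$ of bounded norm, indexed by $u\in\{0,1\}^m$, with the following property. For any $v_1,\dots,v_m$ in the unit ball of a Euclidean space $H'$, there are vector fields on $\R^d\oplus H'$, as in Lemma~\ref{lem:read}, for which $\xi_u$ reaches
\[
a(u)=\Big(2\ee_1,\ \frac\eta8m^{-\mu}\sum_{j=1}^mu_jv_j\Big).
\]
\end{lemma}

\begin{proof}
A \emph{tour} of height $0$ lasts one unit of time and is either constant or a copy of $\upsilon$ run at constant speed. A tour of height $i+1$ makes one excursion for each $w\in\{0,1\}^d$. The excursion runs along the segment $(p+2)2^iw$ in time $2^{i/\alpha}$, makes a tour of height $i$, and returns along the segment at the same speed.

A tour of height $q$ contains $m$ tours of height $0$, based at the points $x_1,\dots,x_m$ of $(p+2)\{0,\dots,2^q-1\}^d$. Let $\Gamma_u$ be the tour that runs $\upsilon$ at $x_j$ exactly when $u_j=1$. Because $d>1/\alpha$, its duration is
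\[
m+2\sum_{i<q}2^{d(q-i)}2^{i/\alpha}\le Cm.
\]

We claim that $\|\Gamma_u|_J\|_{cc}\le C|J|^\alpha$ for every interval $J$. Complete tours and complete excursions are null. By induction, an initial piece of a tour of height $i$ has $\|\cdot\|_{cc}\le C2^i$, and hence so does every piece of it. This proves the claim if $|J|>2^{q/\alpha}$. If $|J|\le1$, the claim holds because the speed is bounded.

Otherwise $2^{(i-1)/\alpha}<|J|\le2^{i/\alpha}$ for some $1\le i\le q$. Delete the complete tours of height $i$ from $\Gamma_u|_J$. What remains consists of at most two pieces of such tours, and of segments run at speed at most $C2^{i(1-1/\alpha)}$. These contribute at most $C2^i\le C|J|^\alpha$, which proves the claim.

Put $r=m^{-\alpha}$. After a linear change of time to $[0,1]$, the path $r\Gamma_u$ has bounded norm. Let $\xi_u$ be this path followed by the segment $2\ee_1$. For $(z,z')\in\R^d\oplus H'$, put $\sigma_i=\ee_i$ for $i\ne2$, and
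\[
\sigma_2(z,z')=\ee_2+(-1)^p\eta r^\gamma\sum_{j=1}^m\chi(z/r-x_j)v_j.
\]
The bumps have disjoint supports, so the $\Lip^\gamma$ norm of the second term is at most $C\eta$. The supports lie in $\{z_1<1\}$, as does $r\Gamma_u$, because $r2^q=m^{1/d-\alpha}\to0$.

The component $z$ equals the driver, so $z'$ is a line integral along it. The segments of the tour are run in both directions and cancel. By \eqref{eq:loop}, a loop at $rx_j$ contributes $\eta r^{\gamma+1}v_j/8$. Finally, $r^{\gamma+1}=m^{-\mu}$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Choose $m=2^{dq}\asymp\log M$ with $2^{m/8}\ge2M$, and take $v_1,\dots,v_m$ orthonormal in Lemma~\ref{lem:write}. The state dimension is $e=d+m$. By the Varshamov--Gilbert bound \citep[Lemma~2.9]{Tsybakov}, there are at least $2^{m/8}$ points of $\{0,1\}^m$ at mutual Hamming distance at least $m/8$. The corresponding states $a(u)$ form a set $\mathcal A$ with separation at least $cm^{1/2-\mu}$. So Lemma~\ref{lem:read} applies with $\ell\asymp m^{-\kappa}$.

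Let $X$ be uniform on the corresponding paths $\xi_u*\pi$. Let the signs $\omega_a$ be independent and uniform, and put $Y=F_\omega(X)$. Since $|\mathcal A|\ge2M$, the test path is absent from the data with probability at least $1/2$. Its sign is then independent of the data, and any estimator errs by at least $\Delta$ with conditional probability at least $1/2$. For some $\omega$, the error is therefore at least $\Delta\asymp(\log M)^{-s\kappa}$ with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:finite}]
Choose smooth functions $\psi_2,\dots,\psi_e$ with disjoint supports in $(0,1)$, and points $t_j$ with $\psi_j(t_j)=1$. Put $\sigma_1=\ee_1$ and $\sigma_2(z)=\eta\sum_{j=2}^e\psi_j(z_1)\ee_j$, and let the other fields vanish. Every $a\in[2,3]\times[0,\eta]^{e-1}$ is reached by a path $\xi_a$ of bounded length. This path moves along $\ee_1$ from $0$ to $a_1$, and pauses at each $t_j$ to move by $(a_j/\eta)\ee_2$.

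Lemma~\ref{lem:read} thus applies to a grid $\mathcal A$ with $|\mathcal A|\ge c\ell^{-e}$. Let $X$ be uniform on the paths $\xi_a*\pi$. For noiseless data, take $\ell=cM^{-1/e}$ so that $|\mathcal A|\ge2M$, and argue as in the previous proof.

For noisy data, let $Y\in\{-2L,2L\}$ have conditional mean $F_\omega(X)$. Both values have conditional probability in $[1/4,3/4]$. If two sign vectors differ in one place, the laws of the data have Kullback--Leibler divergence at most $CM\Delta^2/|\mathcal A|\le CM\ell^{2s+e}$. This is at most $1$ for $\ell=cM^{-1/(2s+e)}$. By Assouad's lemma \citep[Theorem~2.12]{Tsybakov}, every estimator of the signs then gets a constant fraction of them wrong in expectation, for some $\omega$. Hence the maximal risk is at least $c\Delta\asymp M^{-s/(2s+e)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
Use Lemma~\ref{lem:write} with $H'=\R$, and with $m\asymp\log M$ so large that $(M+1)\exp(-m/8)\le1/2$.

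\emph{Local averages.} Let $X=\xi_u$ with $u$ uniform. For $\omega\in\{-1,1\}^m$, take $v_j=\omega_j$, and let $f$ equal the last coordinate when that coordinate lies in $[-1,1]$. Then $F_\omega(\xi_u)=cm^{-\mu}\langle\omega,u\rangle$. If the sample inputs have indices $u^{(1)},\dots,u^{(M)}$, the estimate at $\xi_u$ is $cm^{-\mu}\langle\omega,\bar u\rangle$. Here $\bar u$ lies in the convex hull of $0,u^{(1)},\dots,u^{(M)}$ and does not depend on $\omega$. Averaged over $\omega$, the squared error is $c^2m^{-2\mu}|u-\bar u|^2$.

For $u'\in\{0,1\}^m$, the Hamming distance from $u$ to $u'$ is $\langle2u-\mathbf1,u-u'\rangle$. By Hoeffding's inequality, with probability at least $1/2$ it is at least $m/4$ for each of the $M+1$ points above. Then $\langle2u-\mathbf1,u-\bar u\rangle\ge m/4$, so $|u-\bar u|\ge\sqrt m/4$. The risk is therefore at least $cm^{-\kappa}$ for some $\omega$.

\emph{Linear smoothers.} We use the standard dimension argument for parities \citep[see, e.g.,][]{KMS}. For $\omega\in\{0,1\}^m$, take $v_j=\omega_j$. The states $a(u)$ lie on a one-dimensional grid of mesh $\eta m^{-\mu}/8$. Apply Lemma~\ref{lem:read} with $\ell\asymp m^{-\mu}$ and alternating signs. This gives maps with
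\[
F_\omega(\xi_u*\pi)=\Delta(-1)^{\langle\omega,u\rangle},\qquad\Delta\asymp m^{-s\mu}.
\]
For uniform $u$, these $2^m$ functions are orthogonal and have norm $\Delta$. Given the sample inputs, a linear smoother lies in a space of dimension at most $M$ that does not depend on $\omega$. By Bessel's inequality, the average squared distance from $F_\omega$ to this space is at least $\Delta^2(1-M2^{-m})\ge\Delta^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}\label{app:pointwise}

\paragraph{Bias.}
Let $\y\in\X_R$ with $\varrho_m(\x,\y)\le m^{-\mu}$. By Lemma~\ref{lem:flow}, the flows of $\x$ and $\y$ over each $J_i$ differ by at most $Cm^{-\mu}$. Telescoping gives
\begin{equation}\label{eq:bias}
|F(\x)-F(\y)|\le Cm^{-\min\{\beta,1\}(\mu-1)}.
\end{equation}

\paragraph{Small-ball probability.}
We use two known facts. The Brownian signature at time $1$, truncated at level $\gamma$, has a continuous and strictly positive density with respect to Haar measure \citep{KS,BFO}. The norm $\rn{\mathbf B}$ has Gaussian tails \citep[Chapter~13]{FV}. In this paragraph constants may depend on $\x$.

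Rescale each $J_i$ to $[0,1]$, and rescale space by $\sqrt m$. The pieces of $\mathbf B$ become independent Brownian rough paths $\mathbf B^i$. By Cauchy--Schwarz, the pieces of $\x$ become paths of bounded length, so their truncated signatures $g_i$ lie in a fixed compact set.

Let $\Omega_i$ be the event that $\rn{\mathbf B^i}\le\log m$ and that the truncated signature of $\mathbf B^i$ is within $\epsilon=m^{-\mu-3}$ of $g_i$. Haar measure is Lebesgue measure in exponential coordinates, and the exponential map is locally Lipschitz. If $\nu$ is the dimension of the group, it follows that
\[
\PP[\Omega_i]\ge c\epsilon^\nu-C\exp(-c(\log m)^2)\ge m^{-C}.
\]

On $\bigcap_i\Omega_i$ we have $\varrho_m(\mathbf B,\x)\le\epsilon\le h$. We check that $\mathbf B$ is not stopped on this event. On each $J_i$, both $\mathbf B$ and $\x$ have $\alpha$-H\"older rough path norm at most $Cm^{\alpha-1/2}\log m=o(1)$. On a union of consecutive intervals $J_i$, their first two levels differ by at most $Cm^2\epsilon\le Cm^{-2}$, by Chen's identity. Any interval $J$ consists of at most one such union and at most two pieces of single intervals $J_i$. A second use of Chen's identity gives
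\[
|\mathbf B_J^{(j)}-\x_J^{(j)}|\le o(1)\,|J|^{j\alpha}\qquad(j=1,2),
\]
uniformly in $J$. Hence $\rn{\mathbf B}\le\rn{\x}+o(1)<R$, and $\mathbf B^R=\mathbf B$. By independence,
\[
\PP[\varrho_m(X,\x)\le h]\ge\exp(-Cm\log m)=M^{-o(1)}.
\]

\paragraph{Variance.}
With probability tending to one, at least $\sqrt M$ sample inputs lie within distance $h$ of $\x$. On this event each weight in \eqref{eq:NW} is at most $1/(c_K\sqrt M)$. Given the inputs, $\hat F_{\rm NW}(\x)$ therefore has variance at most $4L^2/(c_K\sqrt M)$, and its bias is bounded by \eqref{eq:bias}. Chebyshev's inequality completes the proof.\qed

\end{document}
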